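# Lossless Demapping and the Max-Log Information Loss in Multidimensional BICM Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an approximate L-value keeps all the information about its bit in bit-interleaved coded modulation (BICM) over the Gaussian channel. The answer was known for the max-log approximation with equiprobable pulse-amplitude modulation (PAM) and its products. We treat every finite constellation in every dimension and every real-valued semialgebraic demapper. This class includes all demappers computed with a bounded number of arithmetic operations and comparisons. For uniform and Maxwell–Boltzmann inputs, at any signal-to-noise ratio (SNR), such a demapper is lossless if and only if two conditions hold. The bit must be carried by a one-dimensional orthogonal factor of the constellation, and the demapper output must determine the corresponding coordinate of the observation, up to reflection if the labeled factor is symmetric. For these inputs, the max-log approximation is lossless in all bit positions exactly for the orthogonal products of 2-PAM and symmetric Gray-labeled 4-PAM. For any other input distribution, an analogous bit-level criterion holds at all SNRs but at most one, and this exception can occur. For uniform inputs, we also find the exact high-SNR exponent of the max-log loss for every constellation and labeling. For equally spaced $M$-PAM with $M\ge8$ and the binary reflected Gray code, it is nine times the exponent with which the BICM mutual information approaches its maximum.

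**Index Terms.** Bit-interleaved coded modulation, high-SNR asymptotics, max-log approximation, multidimensional constellations, probabilistic shaping, sufficient statistic.

## I. Introduction

In bit-interleaved coded modulation (BICM) [1]–[3], the receiver summarizes each channel observation by one real number per coded bit, called an L-value. Exact L-values involve logarithms of sums of exponentials and are usually replaced by something cheaper. The standard choice is the max-log approximation. Alternatives include piecewise linear and Taylor approximations, proposed for fading channels in [5], [6], and small neural networks [7].

The mutual information (MI) between a bit and its approximate L-value is an achievable rate once a suitable scalar correction is applied [8], [9]. It was used in [10] to compare multiantenna demappers numerically. Ivanov *et al.* [4] asked when the max-log approximation preserves this MI, and answered the question for equiprobable one-dimensional constellations. By [4, Th. 1], the bit pattern must be either $[\mathbf 0_{M/2},\mathbf 1_{M/2}]$, or $[\mathbf 0_{M/4},\mathbf 1_{M/2},\mathbf 0_{M/4}]$ on a symmetric constellation, up to inversion. They also noted that their results carry over to product constellations with product labelings. We are not aware of a classification for other constellations, input distributions, or demappers. At high SNR, the MI with exact L-values was characterized for one-dimensional constellations in [11], whereas the size of the max-log loss was studied in [4] numerically.

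In this paper, we classify the lossless demappers among all semialgebraic functions, for every finite constellation in $\mathbb R^n$ (Theorem 1). The classification holds at every signal-to-noise ratio (SNR) for uniform and Maxwell–Boltzmann inputs, and at all SNRs but at most one for any other input. Its specialization to the max-log approximation (Theorem 2) contains [4, Th. 1]. Its application to whole labelings (Theorem 3) shows that, away from the exceptional SNRs, product structure is necessary for losslessness.

We then quantify the max-log loss for uniform inputs. Theorem 4 gives its exact high-SNR exponent for every constellation and pattern, with sharp universal lower bounds. Theorem 5 evaluates the exponent for every lossy bit of equally spaced pulse-amplitude modulation (PAM) with the binary reflected Gray code (BRGC).

Three ideas are taken from [4]: the reduction to minimal sufficiency, the analytic continuation of a local symmetry, and the comparison of leading exponentials. We also use the classical linear independence of exponentials of algebraic functions, a special case of Ax's theorem [12]. That theorem was recently applied to a different question on Gaussian mixtures in [13].

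### A. Notation

Capital letters such as $X$, $Y$, $A$, and $B$ denote random variables, and calligraphic letters denote sets. The inner product and norm on $\mathbb R^n$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Logarithms are natural, and "a.e." refers to Lebesgue measure. A function $h$ is *even about* $t_1$ if $h(t_1+t)=h(t_1-t)$ for all $t$. A function $\lambda$ *determines* a function $\tau$ if $\tau=f\circ\lambda$ a.e. for some Borel function $f$.

## II. System Model

### A. Modulator

The symbol $X$ is drawn from a constellation $\mathcal S\subset\mathbb R^n$ of $M$ distinct points, with probabilities $P(x)>0$. We call $P$ *Maxwell–Boltzmann* (MB) if $P(x)\propto e^{-\nu\|x\|^2}$ for some $\nu\ge0$. The uniform distribution is the case $\nu=0$.

A *pattern* is a partition of $\mathcal S$ into nonempty sets $\mathcal S_0$ and $\mathcal S_1$, not necessarily of equal size. It defines a bit $B$ through $X\in\mathcal S_B$. When $M=2^m$, a *labeling* is a bijection between $\{0,1\}^m$ and $\mathcal S$. It defines $m$ patterns and bits $B_1,\dots,B_m$.

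### B. AWGN Channel

The output $Y$ of the additive white Gaussian noise (AWGN) channel has conditional density
$$f_{Y|X}(y|x)=(\rho/\pi)^{n/2}e^{-\rho\|y-x\|^2}.\tag{1}$$
We refer to $\rho>0$ as the SNR. Both $\mathcal S$ and $P$ stay fixed when $\rho$ varies.

### C. Demappers and L-values

For a given pattern, let
$$F_b(y)=\sum_{x\in\mathcal S_b}P(x)e^{2\rho\langle x,y\rangle-\rho\|x\|^2},\qquad b\in\{0,1\}.\tag{2}$$
The exact L-value is the posterior log-odds
$$l^{\rm ex}(y)=\log F_1(y)-\log F_0(y).\tag{3}$$
The max-log L-value $l^{\rm ml}$ is obtained by keeping only the largest term of each sum in (2).

A *demapper* for the pattern is a Borel function $\lambda:\mathbb R^n\to\mathbb R$, which may depend arbitrarily on $\mathcal S$, $P$, and $\rho$. It is *semialgebraic* if its graph is a finite union of sets, each defined by finitely many polynomial equations and inequalities. This covers every function computed from $y$ and real constants by a bounded number of arithmetic operations, roots, and comparisons. Examples are $l^{\rm ml}$, piecewise polynomial and rational approximations, finite look-up tables, and ReLU networks.

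We use the following standard facts [14].

- A semialgebraic function is analytic on an open set of full measure.
- Composition, inversion, and implicit definition preserve semialgebraicity.
- An analytic semialgebraic function of one variable $t$ is algebraic over $\mathbb R(t)$.
- A semialgebraic family of nonempty sets has a semialgebraic selection.

## III. Bit-Level Analysis

### A. Mutual Information

A demapper $\lambda$ is *lossless* if $I(B;\lambda(Y))=I(B;Y)$. Let $K(\alpha,\beta)$ be the relative entropy between the binary distributions with log-odds $\alpha$ and $\beta$. Then
$$I(B;Y)-I(B;\lambda(Y))=\min_g \mathrm E\big\{K\big(l^{\rm ex}(Y),g(\lambda(Y))\big)\big\},\tag{4}$$
where the minimum is attained by the posterior log-odds of $B$ given $\lambda(Y)$. Since $Y$ has a positive density, (4) gives the following form of [4, Lemma 2].

**Lemma 1.** *A demapper is lossless if and only if it determines $l^{\rm ex}$.*

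### B. Separable and Symmetric Patterns

For a unit vector $u$, write $A=\langle u,X\rangle$ and $W=X-Au$. The pattern is *separable* (along $u$) if $(A,B)$ is independent of $W$. In that case
$$\mathcal S_b=\{au+w:\ a\in\mathcal A_b,\ w\in\mathcal W\},\qquad b\in\{0,1\},\tag{5}$$
where $\mathcal A_0,\mathcal A_1\subset\mathbb R$ are disjoint and $\mathcal W\subset u^\perp$.

The one-dimensional pattern $(\mathcal A_0,\mathcal A_1)$, together with the distribution $p$ of $A$, is called the *profile*. Let $h$ and $\varphi$ be its exact and max-log L-values. The contribution of $W$ cancels in (3) and in its max-log version, so
$$l^{\rm ex}(y)=h(\langle u,y\rangle),\qquad l^{\rm ml}(y)=\varphi(\langle u,y\rangle).$$

The profile is *symmetric* if there are $c,\theta\in\mathbb R$ such that the reflection $a\mapsto2c-a$ preserves $\mathcal A_0$, $\mathcal A_1$, and the function $q(a)=p(a)e^{\theta a}$. We then put $t_0=c+\theta/(2\rho)$. The identity
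$$p(a)e^{2\rho a(t_0+t)-\rho a^2}=e^{2\rho ct+\rho c^2}\,q(a)\,e^{2\rho(a-c)t-\rho(a-c)^2}\tag{6}$$
holds for any $c$ and $\theta$. For a symmetric profile, it shows that $h$ and $\varphi$ are even about $t_0$.

For MB inputs, both notions are purely geometric. Separability is equivalent to (5). Symmetry means that $\mathcal A_0$ and $\mathcal A_1$ are symmetric about a common point $c$, and then $\theta=2\nu c$.

The next lemma gives the converses. Part (b) extends [4, Lemma 1].

**Lemma 2.** *Fix a pattern and $P$. The following statements hold for all $\rho>0$ with at most one exception, and without exception if $P$ is MB.*

*(a) If $l^{\rm ex}(y)$ depends only on $\langle u,y\rangle$ for a unit vector $u$, then the pattern is separable along $u$.*

*(b) If the pattern is separable and $h$ is even about $t_1$, then the profile is symmetric and $t_1=t_0$.*

*Proof:* See Appendix A. ∎

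An SNR at which (a) or (b) fails is called *exceptional* for the pattern.

### C. Lossless Demappers

The following restriction holds at every SNR, exceptional or not.

**Lemma 3.** *If a semialgebraic demapper $\lambda$ is lossless, then $l^{\rm ex}(y)=h(\langle u,y\rangle)$ for some unit vector $u$ and some function $h$. Moreover, $\lambda$ determines $|\langle u,y\rangle-t_1|$ if $h$ is even about some $t_1$, and it determines $\langle u,y\rangle$ otherwise.*

*Proof:* See Appendix B. ∎

We can now state the main result.

**Theorem 1.** *Consider any pattern on a finite constellation in $\mathbb R^n$ and any $P$. Let $\rho$ be nonexceptional, which excludes no SNR if $P$ is MB and at most one SNR otherwise. A semialgebraic demapper is lossless if and only if the pattern is separable along some $u$ and the demapper determines*
$$\tau(y)=\begin{cases}|\langle u,y\rangle-t_0|,&\text{if the profile is symmetric,}\\ \langle u,y\rangle,&\text{otherwise.}\end{cases}\tag{7}$$

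*Proof:* Necessity follows from Lemmas 3 and 2. For a separable pattern, $l^{\rm ex}$ is a continuous function of $\tau$, so sufficiency follows from Lemma 1. ∎

**Remark 1.** The exception cannot be removed. Let $X=B_1v_1+B_2v_2$, where $v_1$ and $v_2$ are linearly independent and not orthogonal, and let $P(x)\propto e^{\rho_0\|x\|^2}$. The four points do not form a rectangle, so neither pattern is separable. At $\rho=\rho_0$, however, (2) gives $l^{\rm ex}(y)=l^{\rm ml}(y)=2\rho_0\langle v_j,y\rangle$ for the bit $B_j$.

### D. Lossless Max-Log Approximation

A *run* of a profile is a maximal set of consecutive points with the same bit. We call the input *regular* if every point of $\mathcal S$ is the unique maximum a posteriori (MAP) symbol decision for some $y$. An MB input is regular at every SNR, as one sees by taking $y=(1+\nu/\rho)x$. Any input is regular at all sufficiently high SNRs, as one sees by taking $y=x$.

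**Theorem 2.** *Let $\rho$ be nonexceptional. The max-log L-value is lossless if and only if the pattern is separable and $\varphi$ is strictly monotone on $\mathcal J$, where $\mathcal J=[t_0,\infty)$ for a symmetric profile and $\mathcal J=\mathbb R$ otherwise.*

*For a regular input, this holds if and only if the pattern is separable and its profile either has two runs, or is symmetric and has three runs. In particular, the latter criterion is valid for MB inputs at every SNR.*

*Proof:* By Theorem 1, we may assume separability. Then $l^{\rm ml}=\varphi(t_0+\tau)$ in the symmetric case, and $l^{\rm ml}=\varphi(\tau)$ otherwise. If $\varphi$ is strictly monotone on $\mathcal J$, then $l^{\rm ml}$ determines $\tau$.

The function $\varphi$ is continuous and piecewise linear. Its slope at $t$ is $2\rho(a_1(t)-a_0(t))\ne0$, where $a_b(t)\in\mathcal A_b$ gives the largest term. If $\varphi$ is not strictly monotone on $\mathcal J$, it therefore maps two disjoint subintervals of $\mathcal J$ affinely onto one interval. No function agrees a.e. with both inverse maps, so $l^{\rm ml}$ does not determine $\tau$. This proves the first claim.

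For a regular input, the MAP regions of the profile are nondegenerate intervals, ordered as the points are. Inside each of them, the sign of $\varphi$ gives the bit of the corresponding point. A profile with $r$ runs thus makes $\varphi$ change sign $r-1$ times. In the nonsymmetric case, monotonicity forces $r=2$. In the symmetric case, it forces $r\le3$, and hence $r=3$ because $r$ is odd and larger than one.

Conversely, with two runs, $a_1(t)-a_0(t)$ has constant sign. For a symmetric profile and $t>t_0$, (6) shows that $a_0(t),a_1(t)\ge c$. With three runs, their difference again has constant sign. ∎

For $n=1$, every pattern is separable. Taking $P$ uniform and $|\mathcal S_0|=|\mathcal S_1|$ then recovers [4, Th. 1].

## IV. BICM Analysis

We now consider all $m$ positions of a labeling. The BICM MI of demappers $\lambda_1,\dots,\lambda_m$ is $\sum_jI(B_j;\lambda_j(Y))$. It equals $\sum_jI(B_j;Y)$ exactly when every $\lambda_j$ is lossless.

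A labeled input is an *orthogonal product* if
$$X=x_*+A_1e_1+\dots+A_re_r,\tag{8}$$
where $x_*$ is constant, the $e_i$ are orthonormal, the $A_i$ are independent, and the bit positions split into $r$ nonempty groups such that the $i$th group is a labeling of the values of $A_i$.

**Theorem 3.** *Let $\rho$ be nonexceptional for all $m$ patterns of a labeling. This excludes no SNR if $P$ is MB and at most $m$ SNRs otherwise.*

*(a) There exist semialgebraic demappers that preserve the BICM MI if and only if the labeled input is an orthogonal product.*

*(b) For a regular input, the max-log approximation preserves the BICM MI if and only if the labeled input is an orthogonal product in which each factor is either 2-PAM, or Gray-labeled 4-PAM whose three-run pattern is a symmetric profile. In particular, $M\le4^n$ is necessary.*

*Proof:* In an orthogonal product, $\langle e_i,y\rangle$ is lossless for every bit of the $i$th group. Conversely, if lossless semialgebraic demappers exist, then by Theorem 1 the $j$th pattern is separable along some $u_j$.

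By (5), the convex hull of $\mathcal S$ is a right prism with axis $u_j$. Each of its edges is therefore parallel or orthogonal to $u_j$, and at least one edge is parallel to $u_j$. Applying this to two indices shows that any two of the $u_j$ are parallel or orthogonal.

Let $e_1,\dots,e_r$ represent the distinct directions. Put $A_i=\langle e_i,X\rangle$ and $W=X-\sum_iA_ie_i$. Each $A_i$ is independent of $X-A_ie_i$, so $A_1,\dots,A_r,W$ are mutually independent. Each bit is a function of one $A_i$, and the bits determine $X$. Hence $W$ is both a function of $(A_1,\dots,A_r)$ and independent of it, which makes $W$ constant. The map from $(A_1,\dots,A_r)$ to the label is a bijection and a product of $r$ maps, so each of these maps is a bijection. This proves (a).

For (b), apply Theorem 2 to each factor and argue as in [4, Cor. 1]. A pattern of a labeling has equally many zeros and ones. Up to inversion, there is only one such pattern with two runs, and at most one that is symmetric with three runs. Two patterns of a labeling cannot be equal or complementary, so a factor carries at most two bits. One bit gives 2-PAM, and two bits give the stated 4-PAM. Both are lossless by Theorem 2. ∎

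## V. High-SNR Analysis

In this section, $P$ is uniform and $d$ is the minimum distance of $\mathcal S$. We study the loss
$$\Delta(\rho)=I(B;Y)-I(B;l^{\rm ml}(Y)).$$

### A. The Loss Exponent

Define
$$D_b(y)=\min_{x\in\mathcal S_b}\|y-x\|^2,\qquad D=\max\{D_0,D_1\},\qquad \ell=D_0-D_1,$$
so that $l^{\rm ml}=\rho\ell$. For $x\in\mathcal S_b$, let $\Gamma_x(y)=\|y-x\|^2-D_b(y)$. Let $\Omega$ be the open set of full measure on which both minima are attained uniquely.

For $y,y'\in\Omega$, form the two lists
$$\big(\Gamma_{x_1}(y)+\Gamma_{x_0}(y')\big)\quad\text{and}\quad\big(\Gamma_{x_0}(y)+\Gamma_{x_1}(y')\big),\tag{9}$$
indexed by $(x_0,x_1)\in\mathcal S_0\times\mathcal S_1$. Let $\kappa(y,y')$ be the smallest number that has different multiplicities in the two lists, or $\infty$ if there is none. Finally, set
$$E=\inf_{\substack{y,y'\in\Omega\\ \ell(y)=\ell(y')}}\Big[\max\{D(y),D(y')\}+2\kappa(y,y')\Big].\tag{10}$$

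**Theorem 4.** *For a uniform input and any pattern in $\mathbb R^n$, we have $E=\infty$ exactly in the lossless cases of Theorem 2. In all other cases,*
$$\lim_{\rho\to\infty}-\frac1\rho\log\Delta(\rho)=E.$$
*Moreover, $E\ge d^2$ if $n=1$, and $E\ge d^2/3$ if $n\ge2$. Both bounds are attained with $M=4$.*

*Proof:* See Appendix C. ∎

### B. Gray-Labeled PAM

For $j\ge2$, position $j$ of the BRGC on $2^m$ points has runs of lengths $k,2k,\dots,2k,k$, where $k=2^{m-j}$. On an equally spaced constellation, positions 1 and 2 are lossless. The other positions have the following exponents.

**Theorem 5.** *For equiprobable, equally spaced $2^m$-PAM with the BRGC and $3\le j\le m$, the exponent (10) of position $j$ is*
$$E_j=\frac23\,(2^{m-j}+1)^2d^2-\begin{cases}\frac5{12}d^2,&m-j\text{ even},\\[2pt] 0,&m-j\text{ odd}.\end{cases}\tag{11}$$
*For $m\ge3$, the max-log approximation therefore reduces the BICM MI by $e^{-(9/4+o(1))\rho d^2}$ as $\rho\to\infty$.*

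*Proof:* See Appendix D. ∎

**Remark 2.** By [11, Th. 5], the gap $m\log2-\sum_jI(B_j;Y)$ is asymptotic to a positive multiple of $Q(d\sqrt{\rho/2})$, where $Q$ is the Gaussian tail function. Its exponent is $d^2/4$, so the exponent of the max-log loss is nine times as large. A separable pattern has the same loss as its profile. The same conclusion thus holds for square quadrature amplitude modulation (QAM) with at least 64 points and the BRGC in each dimension.

## VI. Examples

All inputs in this section are uniform, so the statements hold at every SNR.

*Planar constellations.* A separable pattern in the plane requires the convex hull of $\mathcal S$ to be a rectangle or a segment. This fails for phase-shift keying with $M\ge8$, for cross QAM, and for ring constellations with more than four points on the outer ring. For these constellations, every semialgebraic demapper loses information in every position of every labeling. By Theorem 3, the max-log approximation preserves the BICM MI for exactly five planar families: the products with $2$, $4$, $2\times2$, $4\times2$, and $4\times4$ points whose four-point factors are symmetric and Gray-labeled.

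*Multiantenna channels.* Let $X=\sum_iA_iv_i$, where the $A_i$ are independent PAM symbols and the $v_i$ are the linearly independent columns of a fixed real channel matrix. Consider a bit carried by $A_1$. By (12) below, its pattern can be separable only along $v_1$. The convex hull of $\mathcal S$ has edges parallel to every $v_i$, so separability requires $v_1\perp v_i$ for all $i\ne1$. This condition is clearly also sufficient. A lossless semialgebraic demapper for the bit therefore exists if and only if its column is orthogonal to all the others.

## VII. Conclusions

For uniform and MB inputs on the AWGN channel, a semialgebraic demapper can be lossless only when the bit is carried by a one-dimensional orthogonal factor of the constellation. It must then retain the corresponding coordinate, up to at most one reflection. For other inputs, the same is true at all SNRs but at most one. For uniform inputs, the max-log loss in the lossy cases decays with the exponent (10). This exponent is never below $d^2/3$, and it equals $9d^2/4$ for the total loss of equally spaced BRGC-labeled PAM with at least eight points.

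## Appendix A: Proof of Lemma 2

For a finitely supported function $\sigma:\mathbb R\to\mathbb R$, write
$$\hat\sigma(t)=\sum_a\sigma(a)e^{2\rho at-\rho a^2}.$$

### A. A Uniqueness Property

**Lemma 4.** *Let $\mu_0,\mu_1,\mu_0',\mu_1'$ be nonzero, nonnegative, and finitely supported, and let $\mu_0$ and $\mu_1$ have disjoint supports. Suppose that $\hat\mu_1'\hat\mu_0=\hat\mu_0'\hat\mu_1$ holds either*

*(i) for two values of $\rho$, or*

*(ii) for one value of $\rho$, with all four functions equal to $e^{-\nu a^2}$ on their supports for some $\nu\ge0$.*

*Then $\mu_0'=C\mu_0$ and $\mu_1'=C\mu_1$ for some $C>0$.*

*Proof:* Let $a_b$ be the largest point in the support of $\mu_b$, so that $a_0\ne a_1$. Consider any finitely supported pair $(\sigma_0,\sigma_1)\ne(0,0)$ with $\hat\sigma_1\hat\mu_0=\hat\sigma_0\hat\mu_1$ at the given SNRs. In case (ii), assume also that $|\sigma_b(a)|=e^{-\nu a^2}$ on the support of $\sigma_b$.

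Both $\sigma_b$ are nonzero because $\hat\mu_b>0$. Let $s_b$ be the largest point in the support of $\sigma_b$. The leading terms as $t\to\infty$ must agree. Their exponents give $s_1+a_0=s_0+a_1$, so $s_b=a_b+\xi$ for a common $\xi$. Their coefficients give
$$\frac{\sigma_1(s_1)\mu_0(a_0)}{\sigma_0(s_0)\mu_1(a_1)}=e^{2\rho\xi(a_1-a_0)}.$$
In case (i), the left side is the same at both SNRs. In case (ii), it equals $\pm e^{-2\nu\xi(a_1-a_0)}$. In both cases $\xi=0$. Thus $s_b=a_b$, and the ratio $\sigma_b(a_b)/\mu_b(a_b)$ does not depend on $b$.

Apply this to $\sigma_b=\mu_b'$ and call the ratio $C$. In case (ii), $C=1$. If the pair $\sigma_b=\mu_b'-C\mu_b$ were nonzero, it would satisfy the same assumptions, and so $\sigma_b(a_b)\neq0$. But $\sigma_b(a_b)=0$ by the choice of $C$. ∎

### B. Separability

Choose $v$ such that the numbers $\langle v,x\rangle$, $x\in\mathcal S$, are distinct, and let $x_b$ maximize $\langle v,x\rangle$ over $\mathcal S_b$. By (2),
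$$\lim_{r\to\infty}\nabla l^{\rm ex}(rv)=2\rho(x_1-x_0)\ne0.\tag{12}$$
Suppose that $l^{\rm ex}(y)=h(\langle u,y\rangle)$. By (12), $u$ is parallel to $x_1-x_0$, so we may take the same $u$ at every SNR where such a representation exists.

For each $w$ in the projection of $\mathcal S$ onto $u^\perp$, let $\mu_{b,w}(a)=P(au+w)$ if $au+w\in\mathcal S_b$, and $\mu_{b,w}(a)=0$ otherwise. For $z\perp u$,
$$F_b(tu+z)=\sum_we^{2\rho\langle w,z\rangle-\rho\|w\|^2}\hat\mu_{b,w}(t).$$
The exponentials in $z$ are linearly independent, so the identity $F_1=e^{h(t)}F_0$ implies
$$\hat\mu_{1,w}(t)=e^{h(t)}\hat\mu_{0,w}(t)\quad\text{for all }w\text{ and }t.\tag{13}$$
In particular, $\mu_{0,w}$ and $\mu_{1,w}$ are both nonzero, and $\hat\mu_{1,w'}\hat\mu_{0,w}=\hat\mu_{0,w'}\hat\mu_{1,w}$ for all $w,w'$.

If this happens at two SNRs, Lemma 4(i) applies. If $P$ is MB, Lemma 4(ii) applies after each pair $(\mu_{0,w},\mu_{1,w})$ is rescaled by a constant. In either case, these pairs are all proportional, which says that $(A,B)$ is independent of $W$.

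### C. Symmetry

Let the pattern be separable, and let $h$ be even about $t_1$. Put $\alpha_b=\min\mathcal A_b$ and $\beta_b=\max\mathcal A_b$. The limits of $h'$ at $+\infty$ and $-\infty$ are $2\rho(\beta_1-\beta_0)$ and $2\rho(\alpha_1-\alpha_0)$. They are opposite, so $\alpha_0+\beta_0=\alpha_1+\beta_1$. Call this number $2c$.

Set $\theta=2\rho(t_1-c)$ and $q(a)=p(a)e^{\theta a}$. Let $\mu_b(a)=q(a+c)$ for $a+c\in\mathcal A_b$, with $\mu_b=0$ elsewhere, and let $\mu_b'(a)=\mu_b(-a)$. By (6),
$$e^{h(t_1+t)}=\frac{\hat\mu_1(t)}{\hat\mu_0(t)},\qquad e^{h(t_1-t)}=\frac{\hat\mu_1'(t)}{\hat\mu_0'(t)},$$
and these two ratios are equal. Their leading coefficients give $q(\beta_1)/q(\beta_0)=q(\alpha_1)/q(\alpha_0)$, that is,
$$e^{2\theta(\beta_1-\beta_0)}=\frac{p(\alpha_1)p(\beta_0)}{p(\alpha_0)p(\beta_1)}.\tag{14}$$
Thus $c$, $\theta$, $\mu_b$, and $\mu'_b$ are determined by the profile and do not depend on $\rho$. In particular, $t_1=t_0$ whenever the profile is symmetric.

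For an MB input, (14) gives $\theta=2\nu c$, so the four functions $\mu_b,\mu_b'$ are a common multiple of $e^{-\nu a^2}$ on their supports. Hence, if $P$ is MB, or if $h$ has a center of symmetry at each of two SNRs, Lemma 4 gives $\mu_b'=C\mu_b$. Comparing total masses gives $C=1$, so the profile is symmetric.

Finally, only (a) can fail for a nonseparable pattern, and only (b) can fail for a separable one. There is therefore at most one exceptional SNR, and none for MB inputs. ∎

## Appendix B: Proof of Lemma 3

We include the usual short proof of the following classical fact (cf. [12]).

**Lemma 5.** *Let $g_1,\dots,g_N$ be real analytic on an open interval and algebraic over $\mathbb R(t)$. If no difference $g_i-g_k$ with $i\ne k$ is constant, then $e^{g_1},\dots,e^{g_N}$ are linearly independent.*

*Proof:* Let $\mathbb K$ be the field of real meromorphic functions on the interval that are algebraic over $\mathbb R(t)$. It is closed under differentiation. Suppose there is a linear relation over $\mathbb K$, and take one with the fewest nonzero terms. After renumbering and dividing by the first term, it reads
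$$1+\sum_{i\ge2}r_ie^{g_i-g_1}=0,\qquad r_2\ne0.$$
Its derivative is a shorter relation, so each term has zero derivative. With $g=g_2-g_1$, it follows that $e^g\in\mathbb K$. Since $\mathbb K$ has transcendence degree one, $R(g,e^g)=0$ for a nonzero real polynomial $R$. As $g$ is nonconstant, $R(s,e^s)=0$ on an interval, and hence on $\mathbb R$. Letting $s\to\infty$ gives a contradiction. ∎

### A. Level Sets

By Lemma 1, $l^{\rm ex}=f\circ\lambda$ a.e. The function $l^{\rm ex}$ is analytic, and it is nonconstant by (12). Hence $\lambda$ is not constant on any open set. Nonzero analytic functions on connected open sets vanish only on null sets. There is therefore an open set $\mathcal U$ of full measure on which $\lambda$ is analytic, $\nabla\lambda\ne0$, and $\nabla l^{\rm ex}\ne0$. We claim that
$$y,y'\in\mathcal U,\quad\lambda(y)=\lambda(y')\quad\Longrightarrow\quad l^{\rm ex}(y)=l^{\rm ex}(y').\tag{15}$$

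Complete $s=\lambda$ to analytic local coordinates $(s,z)$ near $y$ and $(s,z')$ near $y'$. In these coordinates, $l^{\rm ex}$ is given by continuous functions $G(s,z)$ and $\tilde G(s,z')$, each equal to $f(s)$ a.e. Thus $G(s,z)=\tilde G(s,z')$ for almost all $(s,z,z')$. By continuity, equality holds for all of them, which proves (15).

### B. Reduction to One Dimension

This step is needed only for $n\ge2$. Fix $y\in\mathcal U$. Near $y$, the level set of $\lambda$ is the graph of an analytic semialgebraic function. Let $\zeta$ be the resulting parametrization, defined on an open ball about $0\in\mathbb R^{n-1}$, with $\zeta(0)=y$. By (15), the function $F_1-e^{l^{\rm ex}(y)}F_0$ vanishes on the image of $\zeta$. This is a nontrivial linear relation among the functions $e^{2\rho\langle x,\zeta(z)\rangle}$, $x\in\mathcal S$.

Suppose that none of the functions $\langle x-x',\zeta(z)\rangle$, for distinct $x,x'\in\mathcal S$, is constant. By analyticity, there is a point $z_*$ at which all of them differ from their values at $0$. Restricting the relation to the line $z=tz_*$ then contradicts Lemma 5.

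Hence some difference $x-x'$ is normal to the level set at $y$. By (15), so is $\nabla l^{\rm ex}(y)$. There are only finitely many differences, so $\nabla l^{\rm ex}$ is parallel to one unit vector $u$ on a set of positive measure. Its component orthogonal to $u$ is analytic and must then vanish identically. This gives $l^{\rm ex}(y)=h(\langle u,y\rangle)$.

### C. Observations With the Same Demapper Output

Equation (13) was derived from this representation alone. Fixing one $w$ in it, we can write $e^h=\hat\mu_1/\hat\mu_0$, where $\mu_0$ and $\mu_1$ have disjoint nonempty supports $\mathcal T_0$ and $\mathcal T_1$. In particular, $h$ is analytic and $h'$ has a finite nonzero limit at $+\infty$. Thus $h$ is not periodic, and it has at most one center of symmetry.

On $\mathcal U$, the nonzero vectors $\nabla\lambda$ and $\nabla l^{\rm ex}$ are parallel by (15). The derivative of $\lambda$ along $u$ is therefore nonzero there. Let $y,y'\in\mathcal U$ satisfy $\lambda(y)=\lambda(y')$, and put $s=\langle u,y\rangle$ and $s'=\langle u,y'\rangle$. The equation
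$$\lambda\big(y+(t-s)u\big)=\lambda\big(y'+(\psi(t)-s')u\big)$$
defines an analytic semialgebraic function $\psi$ near $t=s$, with $\psi(s)=s'$ and $\psi'(s)\ne0$. By (15), $h(\psi(t))=h(t)$, that is,
$$\hat\mu_1(t)\hat\mu_0(\psi(t))-\hat\mu_0(t)\hat\mu_1(\psi(t))=0.$$

This is a linear relation with nonzero coefficients among the functions $e^{2\rho(at+a'\psi(t))}$, where $(a,a')$ runs over the disjoint union of $\mathcal T_1\times\mathcal T_0$ and $\mathcal T_0\times\mathcal T_1$. By Lemma 5, two distinct pairs give exponents that differ by a constant. Therefore $\psi(t)=\beta t+\gamma$ with $\beta\ne0$, and by analyticity $h(\beta t+\gamma)=h(t)$ on all of $\mathbb R$.

Applying this identity twice and differentiating gives
$$\beta^2h'(\beta^2t+\beta\gamma+\gamma)=h'(t).$$
Letting $t\to\infty$ shows that $\beta^2=1$. If $\beta=1$, then $\gamma=0$ because $h$ is not periodic, and $s'=s$. If $\beta=-1$, then $h$ is even about $t_1=\gamma/2$, and $s'=2t_1-s$.

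The statistic named in Lemma 3 is thus constant on each level set of $\lambda$ in $\mathcal U$. It is therefore a function of $\lambda$ on $\mathcal U$. This function is continuous on the open set $\lambda(\mathcal U)$, because $\lambda$ has continuous local right inverses. ∎

## Appendix C: Proof of Theorem 4

We write $\asymp$ for equality up to positive factors that are bounded above and below uniformly in $y$ and $\rho$.

### A. Reduction to a Quadratic Integral

Let $N_b(y)=\sum_{x\in\mathcal S_b}e^{-\rho\Gamma_x(y)}\in[1,M]$. The joint density of $(B,Y)$ is
$$f_b=M^{-1}(\rho/\pi)^{n/2}e^{-\rho D_b}N_b.$$
The approximation error $\delta=l^{\rm ex}-l^{\rm ml}=\log(N_1/N_0)$ satisfies $|\delta|\le\log M$. Since $M^{-1}e^{\rho\ell}f_0\le f_1\le Me^{\rho\ell}f_0$, the posterior log-odds given $\ell(Y)=s$ has the form $\rho s+\gamma(s)$ with $|\gamma|\le\log M$. We may restrict the minimum in (4) to functions of this form.

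With $\Lambda(t)=\log(1+e^t)$, we have
$$K(\alpha,\beta)=\Lambda(\beta)-\Lambda(\alpha)-\Lambda'(\alpha)(\beta-\alpha).$$
Because $|(\log\Lambda'')'|\le1$, Taylor's theorem gives $K(\alpha,\beta)\asymp\Lambda''(\alpha)(\alpha-\beta)^2$ whenever $|\alpha-\beta|\le2\log M$. Also,
$$(f_0+f_1)\Lambda''(l^{\rm ex})=\frac{f_0f_1}{f_0+f_1}\asymp\rho^{n/2}e^{-\rho D}.$$
Substituting into (4) yields
$$\Delta(\rho)\asymp\rho^{n/2}\inf_{|\gamma|\le\log M}\int_\Omega e^{-\rho D(y)}\big(\delta(y)-\gamma(\ell(y))\big)^2\,dy.\tag{16}$$

Next, $\delta(y)-\delta(y')$ is the difference of the logarithms of $N_1(y)N_0(y')$ and $N_0(y)N_1(y')$. These products lie in $[1,M^2]$, and they are the sums of $e^{-\rho v}$ over the entries $v$ of the two lists in (9). Canceling the common entries gives, with $\kappa=\kappa(y,y')$,
$$|\delta(y)-\delta(y')|\le M^2e^{-\rho\kappa},\tag{17}$$
$$\liminf_{\rho\to\infty}e^{\rho\kappa}|\delta(y)-\delta(y')|\ge M^{-2}\quad\text{if }\kappa<\infty.\tag{18}$$

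### B. Upper Bound on the Loss

Fix $\varepsilon>0$. For each $s\in\ell(\Omega)$, select $y_s\in\Omega$ with $\ell(y_s)=s$ such that $D(y_s)$ is within $\varepsilon$ of the infimum of $D$ on $\Omega\cap\ell^{-1}(s)$. The selection can be taken semialgebraic, and hence measurable. Put $\gamma(s)=\delta(y_s)$.

If $E=\infty$, the integrand in (16) vanishes by (17), so $\Delta=0$ at every SNR. Otherwise, (10) gives $D(y)+2\kappa(y,y_{\ell(y)})\ge E-\varepsilon$. For $\rho\ge1$, the integrand is then at most
$$M^4\min\{e^{-\rho D(y)},e^{-\rho(E-\varepsilon)}\}\le M^4e^{-D(y)}e^{-(\rho-1)(E-\varepsilon)}.$$
Since $e^{-D}$ is integrable and $\varepsilon$ is arbitrary, $\liminf_{\rho\to\infty}-\rho^{-1}\log\Delta\ge E$.

### C. Lower Bound on the Loss

Fix $\varepsilon>0$ and a pair $(y,y')$ admissible in (10) with $\kappa_*=\kappa(y,y')<\infty$. Put $D_*=\max\{D(y),D(y')\}$.

The entries in (9) are continuous functions of the pair. Choose an interval around $\kappa_*$, of length less than $\varepsilon$, whose closure contains no other value of either list. For all $(z,z')$ close to $(y,y')$, the two lists still have different numbers of entries in this interval. Hence $\kappa(z,z')<\kappa_*+\varepsilon$.

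Near $y$ and near $y'$, the function $\ell$ is affine with nonzero gradient. Choose affine parametrizations $z(s,v)$ and $z'(s,v)$ of neighborhoods of these two points by one box $\mathcal R\subset\mathbb R\times\mathbb R^{n-1}$, such that $\ell(z(s,v))=\ell(z'(s,v))=s$. Take $\mathcal R$ so small that the bound on $\kappa(z,z')$ holds and $D\le D_*+\varepsilon$ on both neighborhoods.

Since $(\alpha-\gamma)^2+(\beta-\gamma)^2\ge(\alpha-\beta)^2/2$, the integral in (16) is at least
$$C\,e^{-\rho(D_*+\varepsilon)}\int_{\mathcal R}\big(\delta(z(s,v))-\delta(z'(s,v))\big)^2\,ds\,dv,$$
where $C>0$ depends on neither $\rho$ nor $\gamma$. By (18) and Fatou's lemma, the last integral exceeds $e^{-2\rho(\kappa_*+\varepsilon)}$ for large $\rho$. Therefore
$$\limsup_{\rho\to\infty}-\rho^{-1}\log\Delta\le D_*+2\kappa_*+3\varepsilon.$$
Taking the infimum over the pair and $\varepsilon$ proves the limit. It also shows that $E<\infty$ implies $\Delta>0$ at high SNR. For uniform inputs, the criterion of Theorem 2 does not depend on $\rho$, so it holds exactly when $E=\infty$.

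### D. Universal Bounds

We may assume $M\ge3$. For $y\in\Omega$, let $\Gamma_*(y)$ be the smallest positive $\Gamma_x(y)$. Each list in (9) contains zero exactly once, so $\kappa(y,y')\ge\min\{\Gamma_*(y),\Gamma_*(y')\}$. Hence
$$E\ge\inf_{y\in\Omega}\big(D(y)+\Gamma_*(y)\big).$$
The closed ball about $y$ with squared radius $D(y)+\Gamma_*(y)$ contains three constellation points $x,x',x''$. For $n=1$, its radius is therefore at least $d$. In general,
$$3d^2\le\|x-x'\|^2+\|x-x''\|^2+\|x'-x''\|^2\le3\big(\|x-y\|^2+\|x'-y\|^2+\|x''-y\|^2\big),$$
so its squared radius is at least $d^2/3$.

For equality when $n=1$, label the points $0,d,2d,3d$ by $0,1,0,1$, and take $y=(1-s)d$ and $y'=(3-s)d$. For small $s>0$, this pair is admissible, with $D=(1-s)^2d^2$ and $\kappa=4sd^2$. Letting $s\to0$ gives $E=d^2$.

For $n\ge2$, take an equilateral triangle of side $d$ with vertices $x_0\in\mathcal S_0$ and $x_1,x_1'\in\mathcal S_1$, and add a distant point to $\mathcal S_0$. Let $y'=(x_0+x_1)/2$, and let $y$ approach the center of the triangle along the segment from $y'$. Then $\ell(y)=\ell(y')=0$ and $D(y')\le D(y)\to d^2/3$. Near the center, $\kappa=\Gamma_{x_1'}(y)\to0$. Thus $E=d^2/3$. ∎

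## Appendix D: Proof of Theorem 5

By scaling and translation, let $d=1$ and $\mathcal S=\{\frac12,\frac32,\dots,M-\frac12\}$. Here $M=2^jk$ is a multiple of $4k$ and is at least $8k$. Extend the pattern to $\mathbb Z+\frac12$ by assigning bit 0 exactly to the points within distance $k$ of $4k\mathbb Z$. The extended pattern is invariant under the maps $y\mapsto\pm y+4ki$, $i\in\mathbb Z$. These include the reflections about $0$ and $M$, so the extension does not change $D_0$ or $D_1$ on $[0,M]$.

### A. Admissible Pairs

For the finite constellation, $\ell$ is strictly increasing on $(-\infty,2k]$, because there the nearest point of $\mathcal S_1$ lies to the right of the nearest point of $\mathcal S_0$. Also, $\ell(M-y)=\ell(y)$.

If $y\notin(0,M)$, then $\ell(y)\le\ell(0)$. Within $(0,M)$, this inequality holds only at multiples of $4k$, which are not in $\Omega$. The only admissible partners of such a $y$ are therefore $y$ and $M-y$, and both give $\kappa=\infty$.

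Now let $y,y'\in(0,M)$ be admissible. Symmetries of the extended pattern map both to the same $s\in[0,2k]$. They map the finite constellation onto the parts of the extended pattern in two windows of length $M$, each containing $(0,4k)$. Write $N_b=N_b(y)$ and $N_b'=N_b(y')$. Then
$$N_1N_0'-N_0N_1'=(N_1-N_1')N_0'-(N_0-N_0')N_1',$$
and each $N_b'$ has leading term 1. Hence $\kappa$ is at least the minimum of $\Gamma_x(s)$ over the points $x$ that lie in exactly one window. Equality holds if the minimizer is unique. All such points lie outside $(0,4k)$.

For $s\in[0,k]$, the nearest points outside $(0,4k)$ with bits 0 and 1 are $-\frac12$ and $-k-\frac12$. If $s\in[i,i+1]$ for an integer $0\le i<k$, then
$$\Gamma_{-1/2}(s)=(i+1)(2s-i)\le2ks,\qquad\Gamma_{-k-1/2}(s)=2(2k+1)s.$$
Also, $D(s)=(k+\frac12-s)^2$. The expression in brackets in (10) is thus at least
$$G(s)=(k+\tfrac12-s)^2+2(s+\tfrac12)^2-2\,\mathrm{dist}(s+\tfrac12,\mathbb Z)^2.$$
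For noninteger $s\in(0,k)$, the pair $(s,s+4k)$ attains this value, since $-\frac12$ is then the unique minimizer.

For $s\in(k,2k]$, every point $x$ outside $(0,4k)$ satisfies
$$D(s)+2\Gamma_x(s)\ge(s-x)^2\ge(k+\tfrac12)^2=G(0).$$
Since $G$ is continuous, we conclude that $E_j=\min_{[0,k]}G$.

### B. Minimization

With $\sigma=s+\frac12$ and $\sigma_0=(k+1)/3$,
$$G=\tfrac23(k+1)^2+3(\sigma-\sigma_0)^2-2\,\mathrm{dist}(\sigma,\mathbb Z)^2.$$

If $m-j$ is odd, then $k\equiv2\pmod3$ and $\sigma_0$ is an integer. The last two terms have a nonnegative sum, which vanishes at $\sigma=\sigma_0$.

If $m-j$ is even, then $\sigma_0=i+\frac23$ for an integer $i\ge0$. Write $\sigma=i+\frac12+r$. The sum of the last two terms is at least
$$3(r-\tfrac16)^2-2(\tfrac12-|r|)^2=r^2+2|r|-r-\tfrac5{12}\ge-\tfrac5{12},$$
with equality throughout at $r=0$.

Both minimizers lie in $[\frac12,k+\frac12]$, which proves (11). The smallest of these exponents is $E_m=9d^2/4$, and it is the exponent of the sum of the losses. ∎
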